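\documentclass[page-classic]{epl2}
\usepackage{amsmath}
\usepackage{amssymb}
\def\bu{\bar{u}}

\title{A Sharp Limit on the Entropy Production of an Electrical Membrane with Equilibrium Voltage Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\shorttitle{Entropy Production Behind Equilibrium Voltage Statistics}
\institute{}

\abstract{The stochastic Hodgkin-Huxley membrane of Qian, Zhang and Qian has Nyquist noise, channel rates obeying detailed balance, and two reversal potentials whose difference $\Delta V$ drives an entropy production $e_p$. For finitely many channel states, we ask how much $e_p$ can be concealed in the complete stationary law of the voltage. With Eyring-type rates (ratios of sums of exponentials), a time-reversible voltage forces $e_p=0$. With general rates this fails: driven membranes are constructed whose voltage is exactly a one-dimensional equilibrium diffusion. Such concealment has a sharp limit. If the voltage has the law of an observable of some reversible Markov process, then $e_p<\langle G/C\rangle$, or one $k_B$ per membrane time constant, and the constant cannot be lowered. For state-independent conductance $G$ and capacitance $C$, and $a=\frac12\Delta V\sqrt{C/k_BT}$, the supremum of $(C/G)e_p$ over such membranes is $a^2/(1+e^{a^2/2})$ for $a\le1.35$, and $1-\pi^2/a^2+O(a^{-3})$ for large $a$. A voltage that is merely time-reversible can conceal arbitrarily large $(C/G)e_p$.}

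\begin{document}

\maketitle

\section{Introduction}

In the theory of Hodgkin and Huxley (HH) \cite{hh}, a membrane capacitor is charged and discharged by Na$^+$ and K$^+$ batteries through gated conductances. Qian, Zhang and Qian (QZQ) \cite{qzq} gave this circuit a consistent stochastic form. They linked the channel rates to the electrostatic energy, showed that unequal reversal potentials produce a nonequilibrium steady state (NESS), and computed its entropy production $e_p$ for rapid channels. These results concern the joint process of membrane charge and channel state. An electrode records only the voltage. Can the NESS criterion be strengthened to a statement about the voltage alone? If not, how much dissipation can an apparently equilibrium voltage conceal?

Time asymmetry of a signal is a classical test for a NESS \cite{steinberg}, and there are now many lower bounds on $e_p$ from partial observations \cite{lower}. The test has known blind spots. Stationary scalar Gaussian signals are always reversible \cite{weiss}, and Lucente {\em et al.} exhibited a driven linear system with the same observed process as an equilibrium one \cite{lucente}. Channel noise is not Gaussian, however. The closest work on that case is by Knight, Kaveh and Pruessner \cite{kkp}. For a free particle with hidden self-propulsion that evolves independently of position, they found a symmetry criterion for reversibility and an expansion of the visible entropy production. The expansion has been extended to traps \cite{kp}. A membrane is a harmonic trap in which the hidden switching depends on the observed variable. We know of no earlier confined system, driven by finitely many hidden states, for which the largest concealed dissipation has been determined.

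The argument has three steps. First, we find the stationary distribution of every membrane whose voltage is reversible. For Eyring-type rates this extends the QZQ criterion to the voltage alone. Second, we construct exactly solvable membranes, with finite switching rates, for which the extension fails. Third, we bound the entropy production behind any equilibrium-like voltage. The constructions attain this bound exactly for moderate driving and asymptotically for strong driving.

\section{The stochastic membrane and its voltage record}

Let $K_t\in\{1,\dots,n\}$ be the joint state of all channels and $Q_t$ the mobile charge. State $i$ has capacitance $C_i>0$, gating potential $\epsilon_i$, and K$^+$ and Na$^+$ conductances $g_i,\gamma_i\ge0$ with $G_i=g_i+\gamma_i>0$. The model of \cite{qzq} is
\begin{equation}
 dQ=G_{K}(u_{K}-V)\,dt+\sqrt{2k_BTG_{K}}\,dB_t,\qquad V=\frac{Q}{C_{K}}+\epsilon_{K},
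\label{model}
\end{equation}
where $B_t$ is Brownian motion and $u_i=(g_iV_{rK}+\gamma_iV_{rN})/G_i$ is the zero-current potential of state $i$. Voltages are measured from the midpoint of the two reversal potentials, so $|u_i|\le\Delta V/2$.

The transition rates $\lambda_{ij}(q)$ are continuous. Each is either strictly positive or identically zero, and the transition graph is connected. They obey the QZQ linkage relation
\begin{equation}
 e^{-U_i(q)/k_BT}\lambda_{ij}(q)=e^{-U_j(q)/k_BT}\lambda_{ji}(q),\qquad
 U_i(q)=\mu_i+\epsilon_iq+\frac{q^2}{2C_i}.
\label{link}
\end{equation}
Four comments fix the setting.

($i$) For small $\delta>0$, $e^{\delta q^2}$ is a Lyapunov function. The process therefore has a unique stationary law, which is ergodic and has all moments \cite{yinzhu}. Its density solves a linear system of ordinary differential equations, and is positive and $C^2$. We always use the stationary process on $t\in\mathbb{R}$, and write $\langle\cdot\rangle$ for its mean.

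($ii$) The entropy production $e_p$, in units of $k_B$, is the relative entropy per unit time of the path of $(Q,K)$ with respect to its time reversal. At any switching speed,
\begin{equation}
 e_p=\frac{1}{k_BT}\big\langle G_Ku_K(u_K-V)\big\rangle .
\label{ep}
\end{equation}
To see this, note that (\ref{link}) makes the process with all $u_i=0$ reversible. Apply Girsanov's formula relative to that process. The log-ratio of forward and backward path probabilities is then
\[
 \frac1{k_BT}\int_0^tu_{K}\,dQ+\Phi(Q_0,K_0)-\Phi(Q_t,K_t),
\]
where $\Phi$ is the log-ratio of the two stationary densities. The difference of the last two terms has an integrable negative part, and it has mean zero, as one sees by truncating $\Phi$. This gives (\ref{ep}).

On a path with one transition $i\to j$, at charge $q$, the log-ratio depends on $q$ through $(u_i-u_j)q/k_BT$. Hence $e_p=0$ if and only if all $u_i$ coincide. This is the QZQ criterion.

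($iii$) The batteries supply the power $k_BTe_p+\langle g_K\gamma_K/G_K\rangle\Delta V^2$. The second term is the Joule heat of opposing Na$^+$ and K$^+$ currents, which do not move $Q$. As in \cite{qzq}, it is not part of $e_p$, and our bounds do not apply to it.

($iv$) The {\em record} is the process $(V_t)$. It is {\em reversible} if $(V_t)$ and $(V_{-t})$ have the same law. It is an {\em equilibrium record} if it has the same finite-dimensional laws as $F(X_t)$, for some function $F$ of a stationary reversible Markov process $X$ on any state space. An equilibrium record is reversible. Moreover, let $Z$ be a bounded functional of $(V_t)_{t\ge0}$, and let $Z^*$ be the same functional of $(V_{-t})_{t\ge0}$. Given $X_0$, past and future are independent and identically distributed, so
\begin{equation}
 \langle ZZ^*\rangle=\big\langle \mathrm{E}[Z\,|\,X_0]^2\big\rangle\ge0 .
\label{rp}
\end{equation}
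This is reflection positivity \cite{os}.

\section{Stationary distribution behind a reversible record}

A {\em class} is the set of all states with a given pair $(G_i,C_i)=(G,C)$. Within a class we measure time in units of $C/G$ and voltage in units of $\sqrt{k_BT/C}$. Between transitions, (\ref{model}) becomes
\[
 dV=(u_K-V)\,dt+\sqrt2\,dB_t,\qquad |u_i|\le a=\frac{\Delta V}{2}\sqrt{\frac{C}{k_BT}} .
\]
Let $f_i(v)$ be the stationary density of $(V,K)$ conditioned on the class. Let $f_u$ be the sum of the $f_i$ with $u_i=u$, and let $\eta$ be the conditional mean of $u_K(u_K-V)$. By (\ref{ep}),
\begin{equation}
 e_p=\sum_{\rm classes}\Pr\{\mbox{class}\}\,\frac GC\,\eta .
\label{epclass}
\end{equation}
Finally put $\psi_u(v)=(2\pi)^{-1/4}e^{-(v-u)^2/4}$ and $\psi_i=\psi_{u_i}$.

\medskip
{\bf\em Theorem 1 ---} {\em If the record is reversible, then each class has a symmetric matrix $S$, indexed by its distinct values of $u$, such that}
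\begin{equation}
 f_u(v)=\psi_u(v)\sum_{\bu}S_{u\bu}\,\psi_{\bu}(v).
\label{struct}
\end{equation}
{\em For an equilibrium record, $S$ is positive semidefinite.}
\medskip

The product $\psi_u\psi_{\bu}$ is $e^{-(u-\bu)^2/8}$ times a Gaussian density with mean $(u+\bu)/2$ and unit variance. So (\ref{struct}) and the symmetry of $S$ give
\begin{equation}
 \eta=\frac14\sum_{u,\bu}S_{u\bu}(u-\bu)^2e^{-(u-\bu)^2/8}
 =1-4\sum_{u,\bu}S_{u\bu}\int\psi_u'\psi_{\bu}'\,dv .
\label{eta}
\end{equation}
The proof of the theorem has three parts.

{\bf\em The class is observable ---}
In the original units, the quadratic variation of $V$ just after a given time determines $G_K/C_K^2$. A transition $i\to j$ changes the voltage by the affine map $v\mapsto\epsilon_j+(v-\epsilon_i)C_i/C_j$. Together with the identity, these maps form a finite family that is closed under inversion. Two distinct members agree at no more than one point. Almost surely no transition starts or ends at such a point.

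Each voltage jump therefore reveals the slope $C_i/C_j$, and a transition without a jump has $C_i=C_j$ and $\epsilon_i=\epsilon_j$. The product of the slopes over $[t,t+s]$ is $C_{K_t}/C_{K_{t+s}}$. By ergodicity, its infimum over $s\ge0$ is $C_{K_t}/\max_iC_i$.

Thus the class at time $t$ is almost surely a functional of the future record. The same functional, applied to the past record read backwards, gives the same class. Fix a class, and let $\mathcal{E}_t$ be the event that $K$ stays in it and $V$ is continuous throughout $[0,t]$. Then $\mathcal{E}_t$ is an event of $(V_s)_{s\ge0}$, and its mirror image is the corresponding event for $[-t,0]$.

{\bf\em The weight of a voltage path ---}
As reference measure take the paths $v+\sqrt2B_s$, with Lebesgue measure for $v$. This measure is invariant under time reversal and charges every nonempty open set of continuous paths. In state $i$ the drift is $2\psi_i'/\psi_i$. The Girsanov weight of a sojourn $[r,s]$ is therefore
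\[
 \frac{\psi_i(V_s)}{\psi_i(V_r)}\exp\Big(-\int_r^sW_i(V_\tau)\,d\tau\Big),\qquad
 W_i(v)=\frac{\psi_i''}{\psi_i}=\frac{(v-u_i)^2}{4}-\frac12 .
\]
Express the rates as functions of $v$. For $i\ne j$ in the class, define
\begin{equation}
 M_{ij}=\lambda_{ij}\frac{\psi_i}{\psi_j}\,\mathbf{1}_{\{\epsilon_i=\epsilon_j\}},\qquad
 M_{ii}=-W_i-\sum_{l\ne i}\lambda_{il},\qquad \chi_i=\frac{f_i}{\psi_i},
\label{M}
\end{equation}
where $l$ runs over all states. Now sum over the hidden transitions. Up to the factor $\Pr\{\mbox{class}\}$, the density of the record on $\mathcal{E}_t$ is
\begin{equation}
 D[V]=\chi(V_0)^{\sf T}\,Y_t\,\psi(V_t),\qquad \frac{dY_s}{ds}=Y_sM(V_s),\quad Y_0=I .
\label{D}
\end{equation}
This functional is continuous in the uniform norm.

{\bf\em Symmetry and positivity ---}
If the record is reversible, $D$ is invariant under time reversal for almost every path, and hence for every continuous path. Take a path that moves from $v_1$ to $x$, rests there, and then moves to $v_2$. Letting the duration of the two moves tend to zero gives
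\begin{equation}
 \chi(v_1)^{\sf T}e^{tM(x)}\psi(v_2)=\chi(v_2)^{\sf T}e^{tM(x)}\psi(v_1)
\label{sym}
\end{equation}
for all $v_1,v_2,x$ and $t\ge0$.

At $t=0$ this says that $\Gamma(v_1,v_2)=\sum_u\chi_u(v_1)\psi_u(v_2)$ is symmetric, where $\chi_u=f_u/\psi_u$. The $\psi_u$ are linearly independent. Evaluating at suitable values of $v_2$ therefore expresses each $\chi_u$ as $\sum_{\bu}S_{u\bu}\psi_{\bu}$. Independence then shows that $S$ is symmetric. This proves (\ref{struct}).

For an equilibrium record, take continuous functions $\xi,\zeta$ with compact support in $(-L,L)$ and $\int\xi^2=1$. Let $N_t$ be the centred Gaussian density of variance $2t$. Set
\[
 Z=\frac{\xi(V_0)\,\zeta(V_t)}{N_t(V_t-V_0)}
\]
if $\mathcal{E}_t$ occurs and $|V|<L$ on $[0,t]$, and $Z=0$ otherwise. Compute $\langle ZZ^*\rangle$ from (\ref{D}) on $[-t,t]$. The two factors $N_t$ cancel the reference densities of $V_{\pm t}$ given $V_0$, leaving an average over two Brownian bridges. As $t\to0$, the bridges stay in $(-L,L)$ with probability tending to one, and there $Y=I+O(t)$. So (\ref{rp}) gives $\iint\zeta(v_1)\Gamma(v_1,v_2)\zeta(v_2)\,dv_1dv_2\ge0$. The vector $(\int\zeta\psi_u)_u$ can be chosen freely, so $S$ is positive semidefinite. Theorem 1 is proved.

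\section{Eyring-type rates cannot conceal a nonequilibrium steady state}

Call a function {\em of Eyring type} if, for all sufficiently large $q$, it is a ratio of finite linear combinations of functions $e^{bq+cq^2}$ with real $b,c$. Constant, Eyring, Marcus, Boltzmann-sigmoid and Metropolis rates are all of this type.

\medskip
{\bf\em Theorem 2 ---} {\em If all rates are of Eyring type, the record is reversible if and only if $e_p=0$.}
\medskip

If $e_p=0$, then $(Q,K)$ is reversible, and so is $V$. For the converse, fix a class and two values $v_1,v_2$. Put $A_{ij}=\chi_i(v_1)\psi_j(v_2)-\chi_i(v_2)\psi_j(v_1)$. Eq. (\ref{sym}) and its derivative at $t=0$ give
\[
 \sum_iA_{ii}=0,\qquad \sum_{i,j}A_{ij}M_{ij}(x)=0\quad\mbox{for all }x .
\]
The first identity removes the term $x^2/4$ of $W_i$ from the second. By (\ref{M}), what remains is $\frac x2\sum_iu_iA_{ii}$ plus a function of $x$ of Eyring type.

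As $x\to\infty$, such a function either vanishes eventually or is asymptotic to a nonzero multiple of some $e^{bx+cx^2}$. It cannot be a nonzero multiple of $x$. Hence $\sum_iu_iA_{ii}=0$ for all $v_1,v_2$. By (\ref{struct}) this means $(u-\bu)S_{u\bu}=0$. Eq. (\ref{eta}) now gives $\eta=0$ in every class, and $e_p=0$.

The same conclusion holds for arbitrary rates if each class contains only one value of $u$, again by (\ref{eta}). Concealment thus requires both a rate that is not of Eyring type, and states with equal conductance but different ion selectivity.

\section{Driven membranes with equilibrium records}

In this section all states have the same $G$ and $C$, and $\epsilon_i=0$. The linkage relation reduces to $p_i\lambda_{ij}(v)=p_j\lambda_{ji}(v)$, with constant probabilities $p_i\propto e^{-\mu_i/k_BT}$. Eq. (\ref{D}) is then the full law of the record. From (\ref{M}) we have $\psi''+M\psi=0$. Substituting $f_i=\chi_i\psi_i$ turns the stationary Fokker-Planck-master equation into
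\begin{equation}
 \chi''+M^{\sf T}\chi=0 .
\label{fp}
\end{equation}
The rates below are bounded, so a positive normalized solution is the stationary density.

\medskip
{\bf\em Theorem 3 ---} {\em Let a channel switch between a Na$^+$-selective and a K$^+$-selective state, $u_\pm=\pm a$, with rates}
\begin{equation}
 \lambda_{+-}(v)=\lambda_{-+}(v)=\lambda(v)=\kappa\,\frac{av}{2\sinh av},\qquad a,\kappa>0 .
\label{two}
\end{equation}
{\em The record is reversible for every $\kappa$, and it is an equilibrium record if and only if $\kappa\le1$. The entropy production is}
\begin{equation}
 e_p=\frac GC\,\frac{\kappa a^2}{\kappa+e^{a^2/2}} .
\label{eptwo}
\end{equation}

The rate (\ref{two}) is an exponential times the form $x/(e^x-1)$ that HH used for activation, with $x=2av$. As $\kappa\to\infty$, (\ref{eptwo}) increases to $G\Delta V^2/4k_BT$, the QZQ value for rapid channels. A reversible record can therefore conceal an arbitrarily large $(C/G)e_p$.

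To prove the theorem, let $\sigma_x,\sigma_z$ be the Pauli matrices and $S_0=I+\kappa\sigma_x$. Since $\psi_+/\psi_-=e^{av}$,
\[
 M=m_0I+\lambda\cosh(av)\,\sigma_x+\frac{av}2\,\sigma_zS_0,\qquad
 m_0=\frac12-\frac{v^2+a^2}4-\lambda .
\]
Thus $S_0M=M^{\sf T}S_0$ at every $v$. It follows that $\chi=S\psi$ solves (\ref{fp}), where the normalization is $S=S_0/(2+2\kappa e^{-a^2/2})$. Eq. (\ref{eta}) gives (\ref{eptwo}).

It also follows that $SY=(Y^*)^{\sf T}S$, where $Y^*$ is the matrix $Y$ of the reversed path. Hence $D=\psi(V_0)^{\sf T}SY\psi(V_t)$ is invariant under time reversal. For $\kappa>1$ the matrix $S$ is indefinite, so by Theorem 1 the record is not an equilibrium record.

For $\kappa\le1$, the matrix $R=S^{1/2}$ has positive entries and commutes with $\sigma_x$. Then $RM=\widetilde MR$, with the symmetric matrix
\[
 \widetilde M=m_0I+\lambda\cosh(av)\,\sigma_x+\frac{av}2\sqrt{1-\kappa^2}\,\sigma_z .
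\]
The positive vector $\phi=R\psi$ solves $\phi''+\widetilde M\phi=0$. Consider the switching diffusion with drifts $2\phi_i'/\phi_i$, rates $\widetilde M_{ij}\phi_j/\phi_i$ and density $\phi_i^2$. All its diffusive and jump currents vanish, so it is stationary and reversible. Its matrix (\ref{M}), formed with $\phi$ in place of $\psi$, is $\widetilde M$. The density of its record is therefore $\phi^{\sf T}\widetilde Y\phi=\psi^{\sf T}SY\psi=D$. Theorem 3 is proved.

The case $\kappa=1$ extends to any number of states.

\medskip
{\bf\em Theorem 4 ---} {\em Let $u_1,\dots,u_n$ be distinct and let $p_1,\dots,p_n$ be positive probabilities. Put $\Psi=\sum_ip_i\psi_i$ and $r_i=\psi_i/\Psi$, and take the rates}
\begin{equation}
 \lambda_{ij}(v)=p_j\,r_ir_j\,\frac{\ln r_i-\ln r_j}{r_i-r_j}.
\label{many}
\end{equation}
{\em Then the record is exactly the stationary reversible diffusion $dV=2(\Psi'/\Psi)\,dt+\sqrt2\,dB_t$, while}
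\begin{equation}
 e_p=\frac GC\left(1-4\,\frac{\int\Psi'^2\,dv}{\int\Psi^2\,dv}\right),
\label{epmany}
\end{equation}
{\em which is positive for $n\ge2$.}
\medskip

The rate (\ref{many}) is $p_j$ divided by the logarithmic mean of $1/r_i$ and $1/r_j$. It is smooth and positive, it is bounded because $r_i\le1/p_i$, and it obeys the linkage relation. Using $\ln r_i-\ln r_j=W_j-W_i$ and $\sum_ip_ir_i=1$, we find
\begin{align*}
 (p^{\sf T}M)_j&=\sum_{i\ne j}p_i\lambda_{ij}\frac{r_i-r_j}{r_j}-p_jW_j\\
 &=p_j\sum_ip_ir_i(W_j-W_i)-p_jW_j=-\frac{\Psi''}{\Psi}\,p_j .
\end{align*}
Hence $\chi=p\Psi/\int\Psi^2$ solves (\ref{fp}), and
\[
 D[V]=\frac{\Psi(V_0)\Psi(V_t)}{\int\Psi^2}\exp\Big(-\int_0^t\frac{\Psi''}{\Psi}(V_s)\,ds\Big).
\]
This is the path density of the stated diffusion. Eq. (\ref{eta}) with $S=pp^{\sf T}/\int\Psi^2$ gives (\ref{epmany}) and its positivity.

The voltage is here a Markov function of $(V,K)$ in the sense of Rogers and Pitman \cite{rp}. It shows neither time asymmetry nor memory, although the membrane is driven.

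\section{Maximal entropy production behind an equilibrium record}

Let $a_0=1.354\ldots$ be the unique positive root of $a\int_0^ae^{-s^2/2}ds=1+e^{-a^2/2}$. Define
\begin{equation}
 H(a)=\frac{a^2}{1+e^{a^2/2}}\quad(a\le a_0),\qquad
 H(a)=1-\frac{\pi^2}{(a+4)^2}\quad(a>a_0).
\end{equation}

{\bf\em Theorem 5 ---} {\em Every membrane (\ref{model}), (\ref{link}) with $\Delta V>0$ and an equilibrium record satisfies}
\begin{equation}
 e_p\le\Big\langle\frac{G_K}{C_K}\,H(a_K)\Big\rangle<\Big\langle\frac{G_K}{C_K}\Big\rangle,\qquad
 a_i=\frac{\Delta V}2\sqrt{\frac{C_i}{k_BT}} .
\label{main}
\end{equation}
{\em Conversely, fix state-independent $G$ and $C$. For $a\le a_0$, a two-state membrane with an equilibrium record attains $e_p=(G/C)H(a)$. For every $a$, some finite-state membrane with an equilibrium record has $e_p>(G/C)(1-\pi^2/a^2)$.}
\medskip

The bound does not depend on the number of states, their speed or their gating charges. For a uniform membrane near equilibrium, it tends to half of the rapid-channel value $G\Delta V^2/4k_BT$.

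Several earlier ideas are related. For uniform membranes without gating charge, the weaker bound $e_p\le G/C$ can also be deduced from the variance sum rule of Di Terlizzi {\em et al.} \cite{vsr} and the convexity of equilibrium correlation functions. Formally, (\ref{eta}) is the momentum squeezing of a superposition of coherent states on a line \cite{jv}. The two regimes parallel minimax estimation of a bounded normal mean, where a two-point prior is extremal for short intervals \cite{cs} and a squared cosine is asymptotically extremal for long ones \cite{bickel}. Our use of the cosine and of Fisher information is borrowed from that problem.

By (\ref{epclass}), the upper bound follows if $\eta\le H(a)$ in each class. By Theorem 1 we can write $S_{u\bu}=\sum_lc_{lu}c_{l\bu}$ with real $c_{lu}$. Put $\Psi_l=\sum_uc_{lu}\psi_u$. The voltage density in the class is $\rho=\sum_uf_u=\sum_l\Psi_l^2$. Eqs. (\ref{eta}) and (\ref{struct}) give
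\begin{equation}
 \eta=1-4\sum_l\int\Psi_l'^2\,dv,\qquad \rho'=\sum_u(u-v)f_u .
\label{two_ids}
\end{equation}

{\bf\em Strong driving: the upper bound ---}
Put $\ell=-\rho'/\rho$ and $\mathcal{I}=\int\rho\ell^2$. The Cauchy-Schwarz inequality gives $\rho'^2\le4\rho\sum_l\Psi_l'^2$, so $\eta\le1-\mathcal{I}$. Since $f_u\ge0$, (\ref{two_ids}) also gives $|\ell(v)-v|\le a$.

Let $P_\pm$ and $\mathcal{I}_\pm$ be the integrals of $\rho$ and $\rho\ell^2$ over the tails $\pm v>a$. Then
\[
 \mathcal{I}_+\ge\int_a^\infty\rho\,\ell\,(v-a)\,dv=P_+,\qquad
 \rho(a)=\int_a^\infty\rho\,\ell\,dv\le\sqrt{P_+\mathcal{I}_+}\le\mathcal{I}_+ ,
\]
and likewise for the left tail.

On $[-a,a]$ use $\ell^2\ge2\ell\tau-\tau^2$, with $\tau(v)=2k\tan kv$ and $k=\pi/(2a+8)$. Since $2\tau'-\tau^2=4k^2$, integration by parts yields
\begin{align*}
 \mathcal{I}&\ge4k^2(1-P_+-P_-)-2\tau(a)\big[\rho(a)+\rho(-a)\big]+\mathcal{I}_++\mathcal{I}_-\\
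 &\ge4k^2+\big[1-4k^2-2\tau(a)\big](\mathcal{I}_++\mathcal{I}_-).
\end{align*}
The last bracket is positive, because $\tau(a)=2k\cot4k\le\frac12-\frac83k^2$. Thus $\eta\le1-\pi^2/(a+4)^2$ for every $a$.

{\bf\em Strong driving: the construction ---}
Let $c(u)=\cos(\pi u/2a)$ on $[-a,a]$, with $c=0$ elsewhere, and let $\Psi=\int c(u)\psi_u\,du$. The Fourier transforms satisfy $|\hat\Psi(\omega)|^2\propto|\hat c(\omega)|^2e^{-2\omega^2}$. A weight that is strictly decreasing in $\omega^2$ lowers the mean of $\omega^2$. Therefore
\[
 4\,\frac{\int\Psi'^2}{\int\Psi^2}<4\,\frac{\int c'^2}{\int c^2}=\frac{\pi^2}{a^2}.
\]
Riemann sums for $\Psi$ converge in $L^2$ together with their derivatives. The strict inequality thus persists for a finite sum $\sum_ip_i\psi_{u_i}$ with $p_i>0$ and $|u_i|<a$. Theorem 4 then supplies the required membrane.

{\bf\em Moderate driving: the exact optimum ---}
Let $a\le a_0$ and $H=H(a)$. Theorem 3 with $\kappa=1$ attains $\eta=H$. We show that no class does better.

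Put $w=e^{-v^2/2}$ and $y=\cosh(av/2)$. Suppose that $\Theta$ and $\Theta'$ have Gaussian decay and that
\begin{equation}
 0\le\Theta\le w,\qquad 2(y^2\Theta')'=(v^2-a^2-1+H)\,wy^2 .
\label{cert}
\end{equation}
Write $\Psi_l=\sqrt w\,yz_l$. Since $\psi_u/\sqrt w$ is a multiple of $e^{uv/2}$,
\[
 \sum_u(u^2-a^2)f_u=w\sum_lyz_l\big[4(yz_l)''-a^2yz_l\big]=4w\sum_lz_l(y^2z_l')' .
\]
The left side is nonpositive, so multiplying it by $\Theta/w\le1$ cannot decrease it. Multiplying the second identity of (\ref{two_ids}) by $v$ and integrating gives $\langle u_KV\rangle=\langle V^2\rangle-1$, with means taken within the class. Hence
\begin{align*}
 \eta&=a^2+1-\langle V^2\rangle+\int\sum_u(u^2-a^2)f_u\,dv\\
 &\le a^2+1-\langle V^2\rangle+4\sum_l\int\Theta\,z_l(y^2z_l')'\,dv\\
 &=a^2+1-\langle V^2\rangle+\sum_l\int\big[2(y^2\Theta')'z_l^2-4\Theta y^2z_l'^2\big]dv\\
 &=H-4\sum_l\int\Theta y^2z_l'^2\,dv\ \le\ H .
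\end{align*}
There are no boundary terms, since $y$, $z_l$ and $z_l'$ grow at most exponentially.

It remains to produce $\Theta$. Define
\[
 \nu(v)=\int_0^ae^{(a^2-s^2)/2}\sinh(sv)\,ds,\qquad
 m(v)=\frac{a\sinh av+H\nu(v)}{4vy^2},
\]
\[
 \Theta(v)=\int_{|v|}^\infty x\,w(x)\big[\tfrac12+m(x)\big]\,dx .
\]
The function $m$ is smooth, even, positive and bounded. So $\Theta>0$, and $\Theta$ and $\Theta'$ have Gaussian decay. We also have
\[
 2y^2\Theta'=-vwy^2-\tfrac12w\,(a\sinh av+H\nu).
\]
Differentiate this, using $\nu'-v\nu=e^{a^2/2}-\cosh av$ and $He^{a^2/2}=a^2-H$. The result is the differential equation in (\ref{cert}).

For $0<s\le a$, both factors in
\[
 \frac{\sinh sv}{vy^2}=\frac{\sinh sv}{\sinh av}\cdot\frac{2\tanh(av/2)}{v}
\]
are positive and nonincreasing on $v>0$. Thus $m$ is nonincreasing there. Since $(w-\Theta)'=vw(m-\frac12)$, this derivative can change sign on $(0,\infty)$ only from positive to negative. Also $w-\Theta$ vanishes at infinity. So $\Theta\le w$ everywhere as soon as $\Theta(0)\le1$.

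To evaluate $\Theta(0)$, let $J(a)=\int_0^\infty w\sinh(av)\,dv=e^{a^2/2}\int_0^aw\,dv$. It satisfies $J''=(1+a^2)J+a$. Integrate $\Theta(0)=-\int_0^\infty(y^2\Theta')\,y^{-2}dv$ by parts, with $(2/a)\tanh(av/2)$ as the primitive of $y^{-2}$. This gives
\[
 \Theta(0)=\frac1{2a}\int_0^\infty(v^2-a^2-1+H)\,w\sinh(av)\,dv=\frac12+\frac{HJ}{2a}.
\]
The condition $HJ\le a$ is $a\int_0^aw\,dv\le1+e^{-a^2/2}$, which holds precisely for $a\le a_0$. Theorem 5 is proved.

\section{Summary}

The QZQ criterion for a NESS holds for the voltage alone when the rates are of Eyring type, but not for all rates allowed by detailed balance. A driven membrane can have exactly the voltage statistics of an equilibrium diffusion. On such a record, every lower bound on $e_p$ that is valid for all Markov models gives at most zero. The entropy production concealed in this way is always less than one $k_B$ per membrane time constant, and it can come arbitrarily close to that value. For uniform membranes the optimum is known exactly for $a\le a_0$ and up to $O(a^{-3})$ for large $a$. We have not determined its exact value for $a>a_0$.

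These statements concern the exact law of the unperturbed record, not finite-bandwidth estimates. The equilibrium process that reproduces the record also need not be a membrane with the same parameters. An observer who knows $C$ independently, or who injects a current, has additional information.

\begin{thebibliography}{99}

\bibitem{hh} Hodgkin A. L. and Huxley A. F., {\em J. Physiol.}, {\bf 117} (1952) 500.

\bibitem{qzq} Qian H., Zhang X.-J. and Qian M., {\em Stochastic dynamics of electrical membrane with voltage-dependent ion channel fluctuations}, arXiv:1404.1548 (2014).

\bibitem{steinberg} Steinberg I. Z., {\em Biophys. J.}, {\bf 50} (1986) 171; Qian H. and Elson E. L., {\em Proc. Natl. Acad. Sci. U.S.A.}, {\bf 101} (2004) 2828.

\bibitem{lower} Mart\'inez I. A., Bisker G., Horowitz J. M. and Parrondo J. M. R., {\em Nat. Commun.}, {\bf 10} (2019) 3542; Skinner D. J. and Dunkel J., {\em Proc. Natl. Acad. Sci. U.S.A.}, {\bf 118} (2021) e2024300118; Baiesi M. and Di Terlizzi I., arXiv:2609.39654 (2026).

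\bibitem{weiss} Weiss G., {\em J. Appl. Probab.}, {\bf 12} (1975) 831.

\bibitem{lucente} Lucente D., Baldassarri A., Puglisi A., Vulpiani A. and Viale M., {\em Phys. Rev. Research}, {\bf 4} (2022) 043103; arXiv:2205.08961.

\bibitem{kkp} Knight J., Kaveh F. and Pruessner G., {\em Phys. Rev. Lett.}, {\bf 136} (2026) 198302; arXiv:2507.22199.

\bibitem{kp} Knight J. and Pruessner G., {\em Partial entropy production of active particles with hidden states in potentials}, arXiv:2605.29201 (2026).

\bibitem{yinzhu} Yin G. G. and Zhu C., {\em Hybrid Switching Diffusions} (Springer, New York) 2010.

\bibitem{os} Osterwalder K. and Schrader R., {\em Commun. Math. Phys.}, {\bf 31} (1973) 83.

\bibitem{rp} Rogers L. C. G. and Pitman J. W., {\em Ann. Probab.}, {\bf 9} (1981) 573.

\bibitem{vsr} Di Terlizzi I., Gironella M., Herraez-Aguilar D., Betz T., Monroy F., Baiesi M. and Ritort F., {\em Science}, {\bf 383} (2024) 971; arXiv:2302.08565.

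\bibitem{jv} Janszky J. and Vinogradov A. V., {\em Phys. Rev. Lett.}, {\bf 64} (1990) 2771.

\bibitem{cs} Casella G. and Strawderman W. E., {\em Ann. Statist.}, {\bf 9} (1981) 870.

\bibitem{bickel} Bickel P. J., {\em Ann. Statist.}, {\bf 9} (1981) 1301.

\end{thebibliography}
\end{document}
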